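# The Bernstein order of a random shape restricted polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract:** A polynomial with increasing, concave or unimodal Bernstein coefficients has the same shape as its coefficients. The converse usually requires rewriting the polynomial in a basis of higher order. When the regression function is a polynomial, the least order that works, rather than the degree, is what the posterior order of a Bernstein prior estimates. We find its distribution for a polynomial drawn uniformly from those of degree $n$ with a given shape. A single formula, common to the bounded, monotone, concave and unimodal shapes, gives the asymptotic logarithm of the probability that order $m$ suffices, uniformly in $m\ge n$. This probability is $\exp\{-(\log2-\frac12+o(1))n^2\}$ at $m=n$, and tends to $e^{-1/(6x)}$ at $m\sim xn^3$. The same Fréchet law is proved for bounded polynomials on a simplex, as the degree or the number of variables grows.

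## 1. Introduction

Bernstein polynomials are a standard tool in shape restricted regression, because linear inequalities on their coefficients force monotonicity, concavity or unimodality. Chang, Chien, Hsiung, Wen and Wu [3] built priors in this way; related methods appear in Curtis and Ghosh [6] and Wang and Ghosh [19]. Proposition 1 of [3] passes from the shape of the coefficients to that of the function. Their Proposition 2 shows that nothing is lost, up to closure, if every order is allowed. Their simulations cap the order at 20 and tabulate its posterior distribution. This raises a quantitative question: *what proportion of the polynomials with a given shape display that shape in their coefficients of a given order?*

We need some notation. Let $\mathcal P_n$ be the real polynomials of degree at most $n$, let $\|\cdot\|$ be the sup-norm on $[0,1]$, and let $\varphi_{i,m}(t)=\binom mi t^i(1-t)^{m-i}$. For $m\ge n$, each $F\in\mathcal P_n$ has a unique expansion
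$$F=\sum_{i=0}^m a_{i,m}(F)\,\varphi_{i,m}.\tag{1.1}$$
The *Bernstein order* of $F$ is the least $m$ for which these coefficients have the prescribed shape.

For nonnegativity, the corresponding number is known as the Lorentz degree. Erdélyi and Szabados [12] and Erdélyi [11] estimate it from the location of the zeros. Powers and Reznick [15, 16] bound it by the ratio of the size of the coefficients to the minimum of the polynomial. Qian, Riedel and Rosenberg [17] characterize the polynomials whose coefficients eventually lie in $[0,1]$, and Harris and Parrilo [13] strengthen the coefficient test at a fixed order. These are statements about individual polynomials. On the average-case side, Blekherman [1] compares the volumes of nonnegative forms and sums of squares as the number of variables grows, and Emiris, Galligo and Tsigaridas [10] study root isolation for random polynomials. We know of no earlier result on the distribution of the Lorentz degree or of its shape restricted analogues.

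We show that, for a uniformly random polynomial of degree $n$ with the given shape,
$$\frac{6\times\text{Bernstein order}}{n^3}\ \xrightarrow{\ d\ }\ \frac1E,$$
where $E$ is a standard exponential variable. We also determine both tails. The answer is the same for all four shapes, although one of them is not a convex constraint. For these polynomials the bound of [16] is typically exponential in $n$.

The proof starts from the determinant of the Bernstein operator, whose eigenvalues are well known (Cooper and Waldron [4]). Inverting a positive operator to certify positivity is also a familiar idea (Reznick [18]), and such operators enter the volume estimates of [1]. The main work here is to show that imposing a shape only on a grid adds very little volume.

Section 2 defines the order and states its distribution, and Section 3 contains the volume estimates that prove it. Section 4 relates the order to the posterior. Section 5 treats several variables, and Section 6 lists what remains open.

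## 2. The Bernstein order

### 2.1. Shapes and coefficients

A *shape* $\mathcal S$ is one of four classes of continuous functions from $[0,1]$ to $[0,1]$:

- (Bounded) all such functions;
- (Monotone) the increasing ones;
- (Concave) the concave ones;
- (Unimodal) those that increase on $[0,s]$ and decrease on $[s,1]$ for some $s\in[0,1]$.

Monotonicity is meant in the weak sense. Decreasing and convex functions are covered by the symmetry $F\mapsto1-F$.

A sequence $(a_0,\dots,a_m)$ *has shape* $\mathcal S$ if the broken line through the points $(i/m,a_i)$ belongs to $\mathcal S$. Thus the range restriction is also read from the coefficients, as in the Remarks following Proposition 3 of [3]. If $f\in\mathcal S$, then clearly $(f(i/m))_{i=0}^m$ has shape $\mathcal S$.

Let $\beta_r$ be the density of a sum of $r$ independent uniform variables on $[0,1]$, that is, the cardinal B-spline of order $r$. The following facts are standard; see Karlin [14].

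**Proposition 1.** *Let $(a_0,\dots,a_m)$ have shape $\mathcal S$.*

*(i) The polynomial $\sum_i a_i\varphi_{i,m}$ belongs to $\mathcal S$, and its coefficients of order $m+1$ have shape $\mathcal S$.*

*(ii) For $4\le r<m$, the spline $t\mapsto\sum_i a_i\beta_r(r+(m-r)t-i)$ belongs to $\mathcal S$.*

*Proof.* Both functions are weighted averages of the $a_i$. Their first and second derivatives are nonnegative combinations of the first and second differences of the $a_i$. This settles the first three shapes.

The weights in the first derivative are constant multiples of $\varphi_{i,m-1}$, or of translates of the log-concave function $\beta_{r-1}$. They satisfy $w_i(t)w_k(t')\ge w_k(t)w_i(t')$ for $i<k$ and $t<t'$. For unimodal coefficients, write the derivative as $P-R$, separating the positive differences from the later negative ones. Then $P(t)R(t')\ge R(t)P(t')$ for $t<t'$, so a negative value of the derivative never precedes a positive one.

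Finally, the coefficients of order $m+1$ are $\frac{i}{m+1}a_{i-1}+(1-\frac i{m+1})a_i$. These are the values of the broken line at $i/(m+1)$. $\square$

Let $\operatorname{ord}(F)$ be the least $m\ge\max(1,\deg F)$ for which the coefficients in (1.1) have shape $\mathcal S$, or $\infty$ if there is none. For $m\ge n\ge2$, put
$$K_n=\mathcal S\cap\mathcal P_n,\qquad K_{n,m}=\{F\in\mathcal P_n:\operatorname{ord}(F)\le m\},$$
$$\Gamma_{n,m}=\{G\in\mathcal P_n:(G(i/m))_{i=0}^m\text{ has shape }\mathcal S\}.$$
By Proposition 1, $K_{n,m}$ consists exactly of the $F\in\mathcal P_n$ whose coefficients of order $m$ have shape $\mathcal S$, and $K_{n,m}\subset K_n\subset\Gamma_{n,m}$.

Let $F_n$ be uniformly distributed on $K_n$. We study
$$Q_{n,m}=P\{\operatorname{ord}(F_n)\le m\}=\frac{\operatorname{vol}K_{n,m}}{\operatorname{vol}K_n}.$$
Volumes are taken in the monomial coefficients, but their ratios do not depend on the basis.

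**Proposition 2.** *Let $D_{n,m}=\prod_{j=1}^{n-1}(1-j/m)^{n-j}$. Then*
$$Q_{n,m}=D_{n,m}\frac{\operatorname{vol}\Gamma_{n,m}}{\operatorname{vol}K_n}\ \ge\ D_{n,m}\ \ge\ 1-\frac{n^3-n}{6m}.$$

*Proof.* The Bernstein operator $B_mG=\sum_iG(i/m)\varphi_{i,m}$ sends $t^k$ to $t^k\prod_{j<k}(1-j/m)$ plus terms of lower degree. It is therefore a bijection of $\mathcal P_n$ with determinant $D_{n,m}$. Since $a_{i,m}(B_mG)=G(i/m)$, we have $K_{n,m}=B_m\Gamma_{n,m}$. The inequalities follow from $\Gamma_{n,m}\supset K_n$ and $\sum_j(n-j)j=(n^3-n)/6$. $\square$

### 2.2. Distribution of the order

Throughout, $C$ and the constants in $O(\cdot)$ are absolute. Define
$$\Lambda_{n,m}=\sum_{j=1}^n(n+1-j)\operatorname{artanh}\frac{j}{m+1}.$$

**Theorem 1.** *For each of the four shapes, and all $m\ge n\ge2$,*
$$-\log Q_{n,m}=\Lambda_{n,m}\Big(1+O\Big(\sqrt{\tfrac{\log n}{n}}\Big)\Big).$$

The proof is in Section 3. Since $\sum_j(n+1-j)j=n(n+1)(n+2)/6$, we have $\Lambda_{n,m}\ge n^3/(6m)$ for all $m\ge n$. For $m\ge2n$, expanding the logarithms gives
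$$\Lambda_{n,m}=\frac{n^3}{6m}\Big(1+O\Big(\frac1n+\frac nm\Big)\Big),\qquad -\log D_{n,m}=\frac{n^3}{6m}\Big(1+O\Big(\frac1n+\frac nm\Big)\Big).\tag{2.1}$$

**Corollary.** *For each of the four shapes the following hold.*

*(i) (Typical order) For $x>0$, $P\{\operatorname{ord}(F_n)\le xn^3\}\to e^{-1/(6x)}$ as $n\to\infty$.*

*(ii) (Lower tail) If $n\to\infty$ and $m/n\to\gamma\in[1,\infty)$, with $m\ge n$, then*
$$-n^{-2}\log Q_{n,m}\to\int_0^1(1-u)\operatorname{artanh}(u/\gamma)\,du.$$
*For $\gamma=1$ the limit is $\log2-\frac12$.*

*(iii) (Upper tail) If $n\to\infty$ and $m/n^3\to\infty$, then $P\{\operatorname{ord}(F_n)>m\}\sim n^3/(6m)$. For every sufficiently large $n$, $\operatorname{ord}(F_n)$ is almost surely finite but has infinite mean.*

*Proof.* Parts (i) and (iii) follow from Theorem 1 and (2.1). In (ii), $n^{-2}\Lambda_{n,m}$ is a Riemann sum with uniformly bounded integrand. $\square$

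**Remarks.** In the monotone case, the order is unchanged when $F$ is normalized by $F(0)=0$ and $F(1)=1$, and the normalized $F_n$ is again uniform. Hence the results also hold with any fixed endpoint values $F(0)<F(1)$. This has two consequences.

First, given the order $n$ and the endpoint values, Algorithm 1 of [3] samples uniformly from the polynomials with increasing coefficients. These make up a fraction $\exp\{-(\log 2-\frac12+o(1))n^2\}$ of the increasing polynomials of degree $n$ with those endpoint values.

Second, $\operatorname{ord}(F)-1$ is the Lorentz degree of $F'$. So (i)–(iii) also describe the Lorentz degree of a uniformly random polynomial probability density on $[0,1]$.

## 3. Volume estimates

We use the inequality of the Markov brothers (Borwein and Erdélyi [2]) in the form
$$\|G^{(r)}\|\le\frac{(2n^2)^r}{r!}\|G\|,\qquad G\in\mathcal P_n.\tag{3.1}$$

### 3.1. Low orders

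When $m$ is small, it is enough to compare each body with an ellipsoid.

**Proposition 3.** *For $m\ge n\ge2$, $\ |\log Q_{n,m}+\Lambda_{n,m}|\le Cn\log m$.*

*Proof.* Consider the ellipsoids
$$\mathcal E=\Big\{F\in\mathcal P_n:\int_0^1F^2\le1\Big\},\qquad \mathcal E_m=\Big\{F\in\mathcal P_n:\frac1{m+1}\sum_ia_{i,m}(F)^2\le1\Big\}.$$
Let $G_*(t)=(1+3t-t^2)/4$. It takes values in $[\frac14,\frac34]$, and it satisfies $G_*'\ge\frac14$ and $G_*''=-\frac12$. We claim that
$$G_*+\frac{1}{16n^5}\mathcal E\subset K_n\subset\mathcal E,\qquad B_mG_*+\frac1{8m^3}\mathcal E_m\subset K_{n,m}\subset\mathcal E_m.\tag{3.2}$$
The outer inclusions are clear. For $F\in\mathcal E$, the Legendre expansion gives $\|F\|\le n+1$. By (3.1), every member of the first set is then increasing, concave and $[0,1]$-valued.

For $F\in\mathcal E_m$ we have $|a_{i,m}(F)|\le\sqrt{m+1}\le m$. The sequence $G_*(i/m)$ has first differences at least $1/(4m)$ and second differences $-1/(2m^2)$. It stays increasing, concave and $[0,1]$-valued when each entry moves by at most $1/(8m^2)$. This proves (3.2), and therefore
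$$\log Q_{n,m}=\log\frac{\operatorname{vol}\mathcal E_m}{\operatorname{vol}\mathcal E}+O(n\log m).$$

To evaluate the ratio, we use the Durrmeyer operator $U_mF=(m+1)\sum_i\varphi_{i,m}\int_0^1\varphi_{i,m}F$ (Derriennic [8]). It is self-adjoint in $L^2[0,1]$. By the beta integral, it sends $t^k$ to $\lambda_kt^k$ plus terms of lower degree, where
$$\lambda_k=\prod_{j=1}^k\frac{m+1-j}{m+1+j}.$$
Hence the orthonormal Legendre polynomials satisfy $U_mL_k=\lambda_kL_k$. Comparing coefficients gives $a_{i,m}(L_k)=\lambda_k^{-1}(m+1)\int\varphi_{i,m}L_k$, and so
$$\frac1{m+1}\sum_ia_{i,m}(L_k)\,a_{i,m}(L_l)=\lambda_k^{-1}\int_0^1L_kL_l.$$
In Legendre coordinates, $\mathcal E$ is the unit ball and $\mathcal E_m$ has semi-axes $\sqrt{\lambda_k}$. The volume ratio is $\prod_{k=0}^n\sqrt{\lambda_k}=e^{-\Lambda_{n,m}}$. $\square$

**Remark.** Fix $c<\log2-\frac12$. By (3.2), the probability that $F_n\in e^{cn}\mathcal E_n$ is at most $\exp\{cn^2-\Lambda_{n,n}+O(n\log n)\}$, which tends to zero. Thus $\max_i|a_{i,n}(F_n)|>e^{cn}$ with probability tending to one. The bound of [16] for a positive polynomial is $\binom n2\max_i|a_{i,n}(F)|/\min F$, which is therefore typically exponential in $n$.

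### 3.2. High orders

When $m$ is large, we must show that $\Gamma_{n,m}$ is hardly larger than $K_n$. We first construct a linear map that moves $\Gamma_{n,m}$ very close to $\mathcal S$, while losing much less volume than $B_m$ does. For $\eta>0$, let
$$W_\eta=\{H\in\mathcal P_n:\|H-f\|<\eta^4\text{ for some }f\in\mathcal S\}.$$

**Lemma 1.** *Let $n\ge2$, $m\ge300n$ and $r=\lceil140(n^2/m+\log n)\rceil$. There is a linear map $A$ of $\mathcal P_n$ with*
$$\det A=(1-r/m)^{n(n+1)/2},\qquad A\Gamma_{n,m}\subset W_\eta\quad\text{for }\eta=m^{-10}.$$

*Proof.* The assumptions give $40\le r\le m/2$. For $t\in[0,1]$, write $y=r+(m-r)t$ and define
$$AG(t)=\int G(v/m)\,\beta_r(y-v)\,dv,\qquad f(t)=\sum_iG(i/m)\,\beta_r(y-i).$$
Only $v,i\in[y-r,y]\subset[0,m]$ contribute. The map $A$ sends $t^k$ to $(1-r/m)^kt^k$ plus terms of lower degree, which gives its determinant. Let $G\in\Gamma_{n,m}$. Then $f\in\mathcal S$ by Proposition 1, and it remains to bound $\|AG-f\|$.

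Put $\theta=2en^2/(rm)$. The choice of $r$ gives
$$2e\theta\le\min(1/e,\ n^2/m),$$
and (3.1) gives $m^{-r}\|G^{(r)}\|\le\theta^r\|G\|$.

We first show that $\|G\|\le2^r$; a bound of this type is due to Coppersmith and Rivlin [5]. Given a point of $[0,1]$, interpolate $G$ at $r$ consecutive grid points whose convex hull contains it. In units of $1/m$, the distances from the point to these nodes, in increasing order, are at most $1,1,2,\dots,r-1$. The $i$th Lagrange polynomial is therefore at most $\binom{r-1}i$ in absolute value there, and the interpolation remainder is at most $m^{-r}\|G^{(r)}\|$. Since $|G|\le1$ on the grid,
$$\|G\|\le2^{r-1}+\theta^r\|G\|\le 2^{r-1}+\tfrac12\|G\|.$$

The Fourier transform of $\beta_r$ vanishes to order $r$ at the nonzero multiples of $2\pi$. By Poisson summation, the integral and the sum above agree for polynomials of degree less than $r$. Both are averages with total weight one. Subtracting from $G$ its Taylor polynomial of degree $r-1$ at $y/m$, we obtain
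$$|AG(t)-f(t)|\le2\,\frac{r^r}{r!}\,m^{-r}\|G^{(r)}\|\le2(2e\theta)^r\le2\Big(\frac{n^2}m\Big)^{40}e^{40-r}<m^{-40}.$$
The last step uses $r\ge140\log n>41+80\log n$. $\square$

The next lemma shows that the neighborhood $W_\eta$ adds little volume. For the convex classes a translation suffices. For the unimodal class, we translate after factoring the mode out of the derivative.

**Lemma 2.** *For $n\ge2$ and $0<\eta\le\frac14$, $\ \operatorname{vol}W_\eta\le(1+256n^6\eta)^{n+1}\operatorname{vol}K_n$.*

*Proof.* Put $M=16n^6$ and $\delta=4M\eta$. Let $K^+$ be the image of $K_n$ under $F\mapsto(1+4\delta)F-2\delta$. Its members have the required shape, but with values in $[-2\delta,1+2\delta]$. It suffices to show that $\operatorname{vol}W_\eta\le\operatorname{vol}K^+$.

Let $H\in W_\eta$, with corresponding $f\in\mathcal S$. Then $\|H\|\le2$, so $\|H''\|,\|H'''\|\le M$ by (3.1). Suppose that $f$ increases on an interval $J$ of length $\eta^2$. By the mean value theorem, $H'\ge-2\eta^2$ at some point of $J$. Hence
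$$H'\ge-\delta_1\ \text{ at every point within distance }\eta^2\text{ of }J,\qquad\delta_1=3M\eta^2.\tag{3.3}$$
The symmetric statement holds where $f$ decreases.

*(Bounded)* Here $W_\eta\subset K^+$.

*(Monotone)* By (3.3), $W_\eta+\delta_1t\subset K^+$.

*(Concave)* The second differences of $H$ with step $\eta$ are at most $4\eta^4$. So every subinterval of length $2\eta$ contains a point where $H''\le4\eta^2$, and thus $H''\le3M\eta$ throughout. It follows that $W_\eta+2M\eta\,t(1-t)\subset K^+$.

*(Unimodal)* Let $W^\pm$ consist of the $H\in W_\eta$ with $\pm H'\ge-\delta_1$ on $[0,1]$, and let $W^0$ be the rest of $W_\eta$. The translates $W^\pm\pm\delta_1t$ lie in the increasing and decreasing parts of $K^+$ respectively, and these parts meet in a null set. It remains to bound $\operatorname{vol}W^0$ by the volume of the non-monotone part of $K^+$.

Let $H\in W^0$, and let $s_0$ be a mode of $f$. If $s_0$ were within $\eta^2$ of an endpoint, (3.3) would put $H$ in $W^+\cup W^-$. So it is not, and (3.3) gives $H'\ge-\delta_1$ on $[0,s_0]$ and $H'\le\delta_1$ on $[s_0,1]$. Set
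$$a=\sup\{t:H'(t)>\delta_1\},\qquad b=\inf\{t:H'(t)<-\delta_1\}.$$
Both sets are nonempty, $a\le s_0\le b$, and $H'(a)>0>H'(b)$. Choose a zero $s\in(a,b)$ of $H'$, and write
$$H'(t)=(s-t)q(t),\qquad q\in\mathcal P_{n-2}.$$
We have $H'\ge-\delta_1$ on $[0,s]$ and $H'\le\delta_1$ on $[s,1]$. Therefore $q(t)\ge-3M\eta$ whenever $|t-s|\ge\eta$. Every point of $[0,1]$ is within $2\eta$ of such a $t$. Also $q(t)=-\int_0^1H''(s+v(t-s))\,dv$, so $\|q'\|\le M/2$. We conclude that $q\ge-\delta$ on $[0,1]$.

Define $\Psi:\mathbb R\times(0,1)\times\mathcal P_{n-2}\to\mathcal P_n$ by
$$\Psi(c,s,q)(t)=c+\int_0^t(s-x)q(x)\,dx.$$
Let $\Omega$ be the set of $(c,s,q)$ such that, on $[0,1]$, $q\ge-\delta$ and $\Psi(c,s,q)$ takes values in $[-\delta,1+\delta]$. We have shown that $W^0\subset\Psi(\Omega)$.

The partial derivatives of $(s-x)q(x)$ with respect to $s$ and the coefficients of $q$ are $q(x)$ and $(s-x)x^j$, $0\le j\le n-2$. Modulo the span of the latter, $q(x)$ equals the constant $q(s)$. Thus $\Psi$ has absolute Jacobian $|q(s)|/n!$.

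Let $\Omega'$ be the translate of $\Omega$ by $q\mapsto q+2\delta$. On $\Omega'$ we have $q>0$, so $s$ is the only critical point of $\Psi(c,s,q)$ in $[0,1]$, and $\Psi$ is injective there. Since $|q(s)|\le q(s)+2\delta$ on $\Omega$, the change of variables formula gives
$$\operatorname{vol}W^0\le\int_\Omega\frac{|q(s)|}{n!}\le\int_{\Omega'}\frac{q(s)}{n!}=\operatorname{vol}\Psi(\Omega').$$
The translation changes $\Psi$ by $2\delta(st-t^2/2)$, which is at most $\delta$ in absolute value. Hence $\Psi(\Omega')$ lies in the non-monotone part of $K^+$. $\square$

**Proposition 4.** *For $n\ge2$ and $m\ge300n$,*
$$0\le\log\frac{Q_{n,m}}{D_{n,m}}\le C\Big(\frac{n^2\log n}{m}+\frac{n^4}{m^2}\Big).$$

*Proof.* By Proposition 2, the ratio equals $\operatorname{vol}\Gamma_{n,m}/\operatorname{vol}K_n\ge1$. By Lemmas 1 and 2, its logarithm is at most
$$-\log\det A+256(n+1)n^6m^{-10}\le\frac{n(n+1)r}{m}+\frac Cm.$$
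Substituting the value of $r$ gives the bound. $\square$

### 3.3. Proof of Theorem 1

For $n$ in a bounded range, the assertion follows from $0\le-\log Q_{n,m}\le-\log D_{n,m}$ and $\Lambda_{n,m}\ge n^3/(6m)$. So assume that $n$ is large enough for $m_*=n^{3/2}/\sqrt{\log n}$ to exceed $300n$.

If $m\le m_*$, Proposition 3 gives a relative error $O(m\log m/n^2)$. If $m>m_*$, Proposition 4 and (2.1) give a relative error $O(n^{-1}\log n+n/m)$. In both cases the error is $O(\sqrt{\log n/n})$. $\square$

## 4. Bayesian inference

We now connect the order with the posterior. Let $Y_i=F(X_i)+\epsilon_i$ for $i=1,\dots,N$. The $X_i$ are uniform on $[0,1]$, the $\epsilon_i$ are $N(0,\sigma^2)$ with known $\sigma$, and all are independent.

The prior gives positive probability to each order $m\le n_0$ and none to higher orders. Given $m$, the coefficients have a density $\pi_m$ on the sequences of shape $\mathcal S$, which is positive and continuous on the interior of that set. An example is Algorithm 1 of [3], with endpoint densities positive and continuous on $(0,1)$ and the endpoint values conditioned to be ordered.

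**Proposition 5.** *Let $n\ge2$. For almost every $F\in K_n$ the following hold.*

*(i) If $\operatorname{ord}(F)\le n_0$, the posterior is consistent at $F$, and the posterior probability of the order $\operatorname{ord}(F)$ tends to one in probability as $N\to\infty$.*

*(ii) If $\operatorname{ord}(F)>n_0$, the support of the prior lies at a positive distance from $F$.*

*Proof.* The boundary of the set of sequences of shape $\mathcal S$ lies in finitely many hyperplanes. On each of these, an entry equals $0$ or $1$, or a first or second difference vanishes. None contains the coefficients of every member of $\mathcal P_n$. So for almost every $F$, the coefficients of each order $m\ge\operatorname{ord}(F)$ are interior points.

The support of the prior at order $m$ is compact, and it contains $F$ exactly when $m\ge\operatorname{ord}(F)$. This proves (ii).

For (i), use $L^2$-orthonormal coordinates on $\mathcal P_{n_0}$. The log likelihood ratio of $G$ against $F$ is
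$$\sqrt N\,\xi_N^{\top}(G-F)-\tfrac N2(G-F)^{\top}S_N(G-F),$$
where $\xi_N=O_P(1)$ and $S_N\to\sigma^{-2}I$ in probability. The complement of any neighborhood of $F$ therefore contributes at most $e^{-cN}$ to the integrated likelihood ratio, for some $c>0$ and with probability tending to one. This disposes of the orders $m<\operatorname{ord}(F)$.

For $m\ge\operatorname{ord}(F)$, $\pi_m$ is bounded above and below near the coefficients of $F$. Gaussian integration shows that the integrated likelihood ratio is $N^{-(m+1)/2}e^{O_P(1)}$. The smallest such $m$ dominates, and (i) follows. $\square$

Thus, for $n_0\ge n$, the proportion of $K_n$ at which the posterior is consistent is exactly $Q_{n,n_0}$. For this proportion to be one half, the cap must be $n_0\sim n^3/(6\log2)$. By Proposition 2, any cap $n_0\ge\max\{n,(n^3-n)/(6\alpha)\}$ guarantees a proportion of at least $1-\alpha$, and part (iii) of the Corollary shows that this is asymptotically sharp for large $n$ and small $\alpha$.

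The difference between order and degree appears to be visible in Table 3b of [3]. The true function there is the quadratic $(16/9)(t-1/4)^2$, yet order 2 has posterior probability $0.0001$ when $\sigma=0.1$. Its coefficients of order 2 are $(1/9,-1/3,1)$, while that prior keeps the smallest coefficient above the mean of the ten smallest responses. Presumably the order has to rise until the coefficients enter the permitted range.

## 5. Several variables

For the bounded shape, a shorter argument gives the limit law in any number of variables. Let $\Sigma$ be the standard simplex with $d+1$ vertices. The polynomials of degree at most $n$ on $\Sigma$ form a space of dimension $\nu=\binom{n+d}d$.

Let $F$ be uniform among those with $0\le F\le1$. Let $\operatorname{ord}(F)$ be the least order at which all its simplicial Bernstein coefficients lie in $[0,1]$. This is the first level at which Pólya's method certifies both $F\ge0$ and $1-F\ge0$. Put
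$$D=\prod_{k=2}^n\Big(\prod_{j=1}^{k-1}\Big(1-\frac jm\Big)\Big)^{\binom{k+d-1}{d-1}},\qquad T=\sum_{k=2}^n\binom{k+d-1}{d-1}\binom k2=\binom n2\frac{\nu d}{d+2}.$$

**Theorem 2.** *Let $n\ge2$, $d\ge1$ and $m>n^2\sqrt{8d}$. Then*
$$D\le P\{\operatorname{ord}(F)\le m\}\le D\Big(1-\frac{8dn^4}{m^2}\Big)^{-\nu}.$$
*Consequently $mP\{\operatorname{ord}(F)>m\}\to T$ as $m\to\infty$ for fixed $n$ and $d$. Moreover, for every $x>0$,*
$$P\{\operatorname{ord}(F)\le xT\}\to e^{-1/x}\quad\text{whenever }n+d\to\infty.$$

*Proof.* Degree elevation averages coefficients, so $\operatorname{ord}(F)\le m$ exactly when the coefficients of order $m$ lie in $[0,1]$. The simplicial Bernstein operator multiplies each monomial of degree $k$ by $\prod_{j<k}(1-j/m)$, modulo lower degrees, and so has determinant $D$. As in Proposition 2, the probability is $D\operatorname{vol}\Gamma/\operatorname{vol}K$. Here $K$ and $\Gamma\supset K$ are defined by $0\le G\le1$ on $\Sigma$ and on the grid $\Sigma\cap m^{-1}\mathbb Z^{d+1}$ respectively.

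It suffices to prove, for every $H$ of degree at most $n$, that
$$\|H\|_\Sigma\le\max_{\rm grid}|H|+\frac{8dn^4}{m^2}\|H\|_\Sigma.\tag{5.1}$$
Indeed, taking $H=G-\frac12$ then shows that $\Gamma-\frac12\subset(1-8dn^4/m^2)^{-1}(K-\frac12)$. In one variable, (5.1) goes back to Ehlich and Zeller [9]. We use multinomial rounding, in the spirit of de Klerk, Laurent and Sun [7].

For $p,u\in\Sigma$, Markov's inequality on the segment from $p$ to $u$ gives $|\partial_{u-p}H(p)|\le2n^2\|H\|_\Sigma$. Hence, for $u,w\in\Sigma$,
$$\|\partial_{u-w}H\|_\Sigma\le4n^2\|H\|_\Sigma,\qquad\|\partial_{u-w}^2H\|_\Sigma\le16n^4\|H\|_\Sigma.$$
Given $p\in\Sigma$ off the grid, take integer parts to write $mp=z+\ell w$. Here $z$ is a nonnegative integer vector, $w\in\Sigma$, and $\ell$ is an integer with $1\le\ell\le d$. Let $V_1,\dots,V_\ell$ be independent random vertices of $\Sigma$ with mean $w$, and put
$$Z_j=\frac{z+V_1+\dots+V_j+(\ell-j)w}{m}.$$
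This martingale stays in $\Sigma$, starts at $p$ and ends on the grid. By Taylor's formula, each step changes the expectation of $H$ by at most $8n^4\|H\|_\Sigma/m^2$. Summing proves (5.1).

For the limits, note that $-\log D=(T/m)(1+O(n/m))$. This gives the assertion for fixed $n$ and $d$. Also $T\ge n^2\nu/12$ and $\nu\ge\max(n,d^2/2)$. When $m=\lfloor xT\rfloor$ and $n+d\to\infty$, we therefore have $n/m\to0$, and $\nu dn^4/m^2$ is of order at most $d/\nu\to0$. $\square$

For quadratics, $T=d(d+1)/2$. Pólya's hierarchy thus needs a level of order $d^2$ to certify the bounds $0\le F\le 1$ for a typical quadratic satisfying them.

## 6. Discussion

The order at which a typical polynomial displays its shape is governed by the volume lost under the Bernstein operator. On $\mathcal P_n$ this operator equals $I+\frac{t(1-t)}{2m}\frac{d^2}{dt^2}$ up to terms of order $m^{-2}$. The differential operator has trace $-(n^3-n)/(6m)$, which explains both the cubic scale and its independence of the shape.

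Our results concern exact representation, and hence consistency under a fixed cap on the order. A much lower order may be adequate for approximation at a given sample size.

Several questions remain. We do not know the sharp error term in Theorem 1; for $m\ge n^2$, Proposition 4 improves it to $O(n^{-1}\log n)$. Our unimodal class allows the mode to be an endpoint, and we have not treated the subclass with an interior mode separately. We expect the same law for other shapes defined by sign changes of derivatives, such as sigmoidal or bell-shaped curves. The missing step for these is an analogue of Lemma 2.

## References

[1] Blekherman, G. (2004). Volumes of nonnegative polynomials, sums of squares and powers of linear forms. arXiv:math/0402158.

[2] Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

[3] Chang, I-S., Chien, L.-C., Hsiung, C. A., Wen, C.-C. and Wu, Y.-J. (2007). Shape restricted regression with random Bernstein polynomials. *IMS Lecture Notes Monogr. Ser.* **54** 187–202.

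[4] Cooper, S. and Waldron, S. (2000). The eigenstructure of the Bernstein operator. *J. Approx. Theory* **105** 133–165.

[5] Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* **23** 970–983.

[6] Curtis, S. M. and Ghosh, S. K. (2011). A variable selection approach to monotonic regression with Bernstein polynomials. *J. Appl. Stat.* **38** 961–976.

[7] de Klerk, E., Laurent, M. and Sun, Z. (2015). An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. *Math. Program.* **151** 433–457.

[8] Derriennic, M.-M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* **31** 325–343.

[9] Ehlich, H. and Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* **86** 41–44.

[10] Emiris, I. Z., Galligo, A. and Tsigaridas, E. (2010). Random polynomials and expected complexity of bisection methods for real solving. arXiv:1005.2001.

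[11] Erdélyi, T. (1991). Estimates for the Lorentz degree of polynomials. *J. Approx. Theory* **67** 187–198.

[12] Erdélyi, T. and Szabados, J. (1988). On polynomials with positive coefficients. *J. Approx. Theory* **54** 107–122.

[13] Harris, M. T. and Parrilo, P. A. (2023). Improved nonnegativity testing in the Bernstein basis via geometric means. arXiv:2309.10675.

[14] Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

[15] Powers, V. and Reznick, B. (2000). Polynomials that are positive on an interval. *Trans. Amer. Math. Soc.* **352** 4677–4692.

[16] Powers, V. and Reznick, B. (2001). A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *J. Pure Appl. Algebra* **164** 221–229.

[17] Qian, W., Riedel, M. D. and Rosenberg, I. (2011). Uniform approximation and Bernstein polynomials with coefficients in the unit interval. *European J. Combin.* **32** 448–463.

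[18] Reznick, B. (1995). Uniform denominators in Hilbert's seventeenth problem. *Math. Z.* **220** 75–97.

[19] Wang, J. and Ghosh, S. K. (2012). Shape restricted nonparametric regression with Bernstein polynomials. *Comput. Statist. Data Anal.* **56** 2729–2741.
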